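# Compact location problems: tight query bounds for deterministic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider placing $p$ facilities on an $n$-node network whose distances satisfy the triangle inequality, so as to minimize the average distance or the average squared distance between facilities. Krumke et al. gave deterministic $O(n^2)$-time heuristics with performance guarantees $2-2/p$ and $4-6/p$. We show that this running time is optimal for deterministic algorithms whenever $\ln n\le p\le n/2$. Indeed, any fixed guarantee below 3 (respectively 9) requires reading $\Omega(n^2)$ distances. No complexity assumption is used.

The constants 3 and 9 in this statement are best possible. For $p\le n/2$ and a fixed guarantee strictly between 3 and 4 (respectively 9 and 16), a deterministic algorithm must read $n^2/p+n^{3/2}p^{1/2}$ distances, and this many suffice, up to polylogarithmic factors. Above 4 (respectively 16), $\tilde O(n^2/p+np)$ distances suffice. The upper bounds count only the distances read, not computation time.

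## 1. Introduction and motivation

A compact location problem asks for $p$ sites of a network that lie close to one another. Krumke et al. [10] studied these problems with applications such as processor allocation in mind, where the choice has to be made quickly. Their basic heuristic joins each node to its $p-1$ nearest neighbors and returns the best of these $n$ placements. It reads every distance in the network.

The triangle inequality gives information about distances that have not been read, so a faster method is conceivable. With randomization one exists: trying $O(n/(\varepsilon p))$ random centers gives ratio $2+\varepsilon$ for the average distance with constant probability. We ask whether a heuristic that is always correct can also skip most of the input, perhaps with a weaker guarantee.

The answer changes abruptly at the ratios 3 and 4. For example, let $p=\sqrt n$. Up to polylogarithmic factors, the number of distances needed is $n^2$ for ratios below 3, $n^{7/4}$ for ratios between 3 and 4, and $n^{3/2}$ for all larger constant ratios.

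Section 2 defines the model, Section 3 states the results, and Section 4 discusses earlier work. Section 5 proves the lower bounds and Section 6 the upper bounds. Section 7 extends the quadratic lower bound to bicriteria problems, and Section 8 concludes.

## 2. Preliminaries and problem definitions

Let $V$ be a set of $n$ nodes. A *metric* $c$ on $V$ is nonnegative and symmetric, vanishes on the diagonal, and satisfies the triangle inequality. A *placement* is a subset of $V$ of size $p\ge2$. The problems TI-(Min-Sum) and TI-(Min-Var) of [10] ask for a placement $P$ minimizing $\sum_{\{x,y\}\subseteq P}c(x,y)^q$, for $q=1$ and $q=2$ respectively.

We treat both together. Fix $q\in\{1,2\}$. For a probability distribution $\sigma$ and a function $\phi\ge0$, write $\|\phi\|_\sigma=(\mathbb E_\sigma\phi^q)^{1/q}$. A set used as a subscript stands for its uniform distribution. Put
$$\operatorname{cost}(P)=\|c\|_{P\times P},\qquad \rho_P(x)=\|c(x,\cdot)\|_P ,$$
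and let $OPT$ be the minimum cost. By the triangle inequality and Minkowski's inequality, for all $x,y\in V$,
$$c(x,y)\le\rho_P(x)+\rho_P(y),\qquad \|\rho_P\|_P=\operatorname{cost}(P)\le2\rho_P(x).\tag{1}$$

**Definition 2.1.** A *query* reveals $c(x,y)$ for one pair of nodes. Let $Q_\alpha(n,p)$ be the least worst-case number of queries of a deterministic adaptive algorithm that always returns a placement of cost at most $\alpha\cdot OPT$. Computation between queries is unrestricted.

Thus $\alpha$ corresponds to performance guarantee $\alpha$ for TI-(Min-Sum) and $\alpha^2$ for TI-(Min-Var). A lower bound on $Q_\alpha$ is also a lower bound on running time.

Throughout, $n$ is sufficiently large, $L=\lceil\ln n\rceil$, and no pair is queried twice. A tilde hides powers of $L$, and constants may depend on $\alpha$. The *row* of a node consists of all its distances.

## 3. Summary of results

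**Theorem 3.1.** *Fix $q\in\{1,2\}$ and $\alpha\ge1$, and let $2\le p\le n/2$.*

1. *If $\alpha<3$ and $p\ge\ln n$, then $Q_\alpha(n,p)=\Theta(n^2)$.*
2. *If $3<\alpha<4$, then $Q_\alpha(n,p)=\tilde\Theta(n^2/p+n^{3/2}p^{1/2})$.*
3. *If $\alpha>4$, then $Q_\alpha(n,p)$ is $\Omega(n^2/p)$ and $\tilde O(n^2/p+np)$. In particular, it is $\tilde\Theta(n^2/p)$ for $p\le\sqrt n$.*

In its range of $p$, part 1 shows that the running time of the heuristics of [10] for these two problems cannot be improved deterministically. Part 2 shows that the constant 3 is the exact threshold for quadratic query complexity when $p=n^\gamma$ with fixed $0<\gamma<1$.

The lower bounds keep many overlapping sets available as possible optima and give them up one at a time. The upper bounds sample pairs from a maximum-entropy mixture of the placements that could still be optimal.

## 4. Related work

The heuristics discussed above are from [10]. Bender et al. [3] obtained better guarantees for Manhattan distances in fixed dimension. For general metrics, the reduction in [10] and Manurangsi's hardness result for densest subgraph [12] exclude polynomial-time guarantees $2-\varepsilon$ for TI-(Min-Sum) under the Exponential Time Hypothesis. That does not address the cost of achieving guarantee 2 or more.

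Indyk [9] developed randomized sublinear algorithms for metric problems. The closest deterministic results concern the 1-median. Chang [4, 5] proved that, for every integer $h\ge2$, ratio $2h-\varepsilon$ is impossible with $o(n^{1+1/(h-1)})$ queries. In particular, ratio $4-\varepsilon$ requires quadratically many. Narayanan [13] proved a similar tradeoff for finding a small ball containing a constant fraction of the points. Costa and Farokhnejad [6] gave deterministic upper and lower bounds for $k$-median.

From these adversaries we take the idea of retiring an object once it has been queried too often. Their objectives, however, involve a constant fraction of all nodes. Ours involves only $p$ nodes, and an algorithm can check a proposed solution completely with $p^2$ queries. Elementary arguments give only $\Omega(n^2/p+p^2)$ (Lemma 5.1), which can be as small as $n^{4/3}$. We know of no earlier stronger bound.

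Our algorithms use four standard tools: pipage rounding [1], region growing [2], sparsification of a mixture by sampling [11], and the strong concavity of entropy, which is Pinsker's inequality [7]. Bounding the number of rounds by a potential function is familiar from regularity lemmas [8].

## 5. Hardness results

In each proof an adversary answers the queries and the algorithm outputs a placement $S$. We then exhibit a metric that agrees with all answers. Since the algorithm is deterministic, it outputs $S$ on that metric.

### 5.1. Two elementary bounds

**Lemma 5.1.** *Let $p\le n/2$. Then $Q_\alpha=\Omega(n^2/p)$ for every $\alpha$, and $Q_\alpha=\Omega(p^2)$ for every fixed $\alpha<4$.*

**Proof.** Answer every query with 2.

Suppose there are at most $(n-1)(n-1-p)/(2p)$ queries, and fix $v\in S$. By Turán's theorem, some placement $W\subseteq V\setminus\{v\}$ contains no queried pair. Give the pairs of $W$ an arbitrarily small common distance, and all other pairs distance 2. The ratio is unbounded.

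Now suppose there are at most $\delta p^2$ queries, and take a placement $W$ disjoint from $S$. Give distance 1 to the unqueried pairs of $W$, distance 4 to the unqueried pairs of $S$, and distance 2 to all other pairs. This is a metric. At most a $4\delta$ fraction of the pairs in either set were queried, so the ratio tends to 4 as $\delta\to0$. □

### 5.2. Guarantees below 3

We need about $(n/p)^2$ possible optima, each of which can absorb $\Omega(p^2)$ queries. The short distances revealed in different ones must not combine into a good placement.

**Lemma 5.2.** *For every $\varepsilon\in(0,1/8)$ there are $\delta\in(0,\varepsilon)$ and $N_0$ with the following property. If $p\ge\ln n$ and $N:=n/p\ge N_0$, there is a list of $m=\lceil\delta^2N^2\rceil$ placements, called blocks, such that:*

*(i) for every placement $S$,*
$$\sum_{\text{blocks }P}\min\Big\{\tbinom{|S\cap P|}{2},\ \delta p^2\Big\}\le2\varepsilon p^2;$$

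*(ii) $\sum_e\binom{m_e}{2}\le4\delta^4n^2$, where $m_e$ is the number of blocks containing the pair $e$.*

**Proof.** We take $\delta$ small in terms of $\varepsilon$, and then $N_0$ large. In particular $m\le2\delta^2N^2$. Choose the blocks independently and uniformly. The sum in (ii) has expectation at most $n^2m^2/(4N^4)\le\delta^4n^2$, so (ii) fails with probability at most $1/4$.

Fix $S$. For a random block $P$, put $J=|S\cap P|$ and $\mu=p/N$. Then $\Pr[J\ge j]\le(e\mu/j)^j$. The blocks with $J\le15\mu$ contribute at most $m(15\mu)^2/2\le\varepsilon p^2$ to (i). For the others, define
$$\phi(j)=\min\{\tbinom j2,\delta p^2\},\qquad X=\phi(J)\,\mathbf 1[J>15\mu],\qquad \lambda=\frac{4\ln N}{\varepsilon p}\le\frac4\varepsilon .$$
Using $e^t-1\le te^t$ and $\phi(j)\le j^2/2$, we get
$$\mathbb E e^{\lambda X}-1\le\frac{e^2}{2}\lambda\mu^2\sum_{2\le j\le p,\ j>15\mu}(e\mu/j)^{j-2}e^{\lambda\phi(j)}.\tag{2}$$

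The summand for $j=2$ is at most $e^{4/\varepsilon}$. For $j\ge3$ we have $\phi(j)\le3(j-2)\min\{j,\sqrt\delta\,p\}$. So the summand is at most the $(j-2)$th power of
$$(e\mu/j)\exp\big(3\lambda\min\{j,\sqrt\delta\,p\}\big).$$
This quantity is at most $1/2$:

- If $j\le p/\sqrt N$, it is at most $(e/15)\exp(12\ln N/(\varepsilon\sqrt N))\le e^2/15$.
- If $j>p/\sqrt N$, it is at most $eN^{-1/2}N^{12\sqrt\delta/\varepsilon}\le eN^{-1/4}$.

Hence (2) gives $\mathbb Ee^{\lambda X}\le\exp(C\lambda\mu^2)$, with $C$ depending only on $\varepsilon$. The sum of $m$ independent copies of $X$ therefore exceeds $\varepsilon p^2$ with probability at most
$$\exp\big(\lambda p^2(2C\delta^2-\varepsilon)\big)\le\exp(-\lambda\varepsilon p^2/2)=N^{-2p}.$$
There are at most $(eN)^p$ placements $S$, so (i) fails with probability less than $1/2$. □

**Theorem 5.3.** *If $\alpha<3$ is fixed and $\ln n\le p\le n/2$, then $Q_\alpha=\Omega(n^2)$.*

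**Proof.** Take $\varepsilon$ small and apply Lemma 5.2, enlarging $N_0$ so that $N_0^2\ge4/\delta^3$. If $n/p<N_0$, Lemma 5.1 suffices. Otherwise consider an algorithm making at most $\delta^3n^2/4$ queries. Make it also query all pairs of its output $S$. The total is then at most $\delta^3n^2/2$.

A block is *live* if at most $\delta p^2$ of its pairs have been queried, counting the current query. Answer 2 if the queried pair lies in a live block, and 3 otherwise.

Since $m_e\le1+\binom{m_e}2$, the numbers of queried pairs in the blocks sum to at most
$$\delta^3n^2/2+4\delta^4n^2<m\delta p^2 .$$
So some block $W$ is live at the end. Give distance 1 to the unqueried pairs of $W$ and distance 3 to all other unqueried pairs. Only a triangle with sides $1,1,3$ could violate the triangle inequality. But a triangle with two sides equal to 1 lies in $W$, where all distances are at most 2.

We have $\operatorname{cost}(W)^q\le1+8\delta$. All pairs of $S$ were queried, and by (i) at most $2\varepsilon p^2$ of them received the answer 2. Thus $\operatorname{cost}(S)^q\ge3^q(1-1/p-4\varepsilon)$. For small $\varepsilon$ and large $n$, the ratio exceeds $\alpha$. □

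### 5.3. Guarantees below 4

The answer 4 is harder to give. If $c(y,z)=2$ and $c(x,z)=4$, then $c(x,y)$ cannot be 1, so queries outside a block can spoil it. To limit this effect we build the blocks from large cells, which keeps down the number of blocks that meet a given one.

Assume $n^{1/3}\le p\le n/L^{60}$. In this subsection, set
$$k=L^9,\quad s=\lceil2p/k\rceil,\quad N=\lfloor n/s\rfloor,\quad t=\sqrt N/k^2,\quad m=\lfloor tN/k\rfloor .$$
Then $N=\Theta(kn/p)$, $N\ge L^{68}$ and $t\ge L^{16}$.

Partition $V$ into $N$ *cells* with between $s$ and $2s$ nodes each. A *block* is now a set of $k$ cells, so it has at least $2p$ nodes. Given a list of blocks, let $\Gamma(Z)$ be the set of all cells of all blocks containing the cell $Z$. For distinct cells $X$ and $Z$, a block $P$ *links $X$ to $Z$* if $X\in P$ and $P\setminus\{X\}$ meets $\Gamma(Z)$. In particular, a block containing both cells links each to the other.

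**Lemma 5.4.** *For every fixed $\varepsilon>0$ there is a list of $m$ blocks such that:*

*(i) any two blocks share at most three cells;*

*(ii) for all distinct cells $X,Z$, fewer than $L$ blocks link $X$ to $Z$;*

*(iii) there do not exist distinct cells $X_1,\dots,X_L,Z_1,\dots,Z_L$, a set $I$ of at least $\varepsilon L^2$ index pairs, and distinct blocks $P_{ij}$ for $(i,j)\in I$, such that $P_{ij}$ links $X_i$ to $Z_j$ and contains no $Z_{j'}$ with $j'\ne j$.*

**Proof.** Choose the blocks independently and uniformly. Property (i) fails with probability at most $m^2k^8/N^4\le k^2/N=o(1)$. Let $\mathcal D$ be the event that every cell lies in at most $2t$ blocks. By Chernoff's bound it has probability $1-o(1)$.

Fix a set $\mathcal Z$ of at most $L$ cells. Fix also a list of $h$ pairs $(X,Z)$ with $X\notin\mathcal Z$ and $Z\in\mathcal Z$, repetitions allowed. Let $\mathcal E$ be the event that these pairs can be assigned distinct linking blocks, each of which either contains its $Z$ or avoids $\mathcal Z$. We claim that
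$$\Pr[\mathcal D\cap\mathcal E]\le(6/k)^h.\tag{3}$$
There are $2^h$ ways to specify which alternative holds for each pair. In each case one alternative covers $h'\ge h/2$ pairs.

- Suppose it is the first. A block contains two given cells with probability at most $(k/N)^2$. A union bound over distinct blocks for the $h'$ pairs gives $(mk^2/N^2)^{h'}\le(8/k^2)^{h'}$.
- Suppose it is the second. Condition on which blocks meet $\mathcal Z$, and on their contents. This determines $\Gamma(Z)$ for $Z\in\mathcal Z$, and $|\Gamma(Z)|\le2tk$ unless $\mathcal D$ fails. The other blocks are independent uniform $k$-sets from at least $N/2$ cells. Each links a given pair with probability at most $2tk(2k/N)^2$. The union bound gives $(8mtk^3/N^2)^{h'}\le(8/k^2)^{h'}$.

Since $2\sqrt8<6$, this proves (3). Consequently, on $\mathcal D$, properties (ii) and (iii) fail with probability at most $N^2(6/k)^L$ and $N^{2L}2^{L^2}(6/k)^{\varepsilon L^2}$, respectively. Both are $o(1)$, because $N\le e^L$ and $k\to\infty$. □

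**Theorem 5.5.** *If $\alpha<4$ is fixed and $p\le n/2$, then $Q_\alpha=\tilde\Omega(n^{3/2}p^{1/2})$.*

**Proof.** Outside the range $n^{1/3}\le p\le n/L^{60}$, this follows from Lemma 5.1. Within it, take the blocks of Lemma 5.4 for a small $\varepsilon$, and put $\kappa=\lceil p/L^8\rceil$. Note that
$$\frac{mp\kappa}{4L}=\Theta\big(n^{3/2}p^{1/2}L^{-22.5}\big),$$
and that $p^2$ is negligible compared with this number. It therefore suffices to defeat an algorithm that makes at most $mp\kappa/(4L)$ queries, among them all pairs of its output $S$.

*The adversary.* For each block $P$ and each node $x$ of $P$, keep a counter $(x,P)$, initially zero. A counter is *live* while it is less than $\kappa$. Answer every query inside a cell with 2.

Consider a query $\{x,z\}$ with $x\in X$, $z\in Z$ and $X\ne Z$. Its *relevant* counters are the $(x,P)$ with $P$ linking $X$ to $Z$, and the $(z,P)$ with $P$ linking $Z$ to $X$. The answer is

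- 2, if $(x,P)$ and $(z,P)$ are both live for some block $P$;
- 3, if this fails but some relevant counter is live;
- 4, otherwise.

Then all live relevant counters are incremented.

*The metric.* By (ii), a query increments fewer than $2L$ counters. So at most $mp/2$ counters reach $\kappa$. Hence some block $P$ contains a placement $W$ such that $(x,P)$ is live at the end for all $x\in W$. Give the unqueried pairs distance 2 if they lie in one cell, distance 1 if they lie in $W$ but in different cells, and distance 3 otherwise. All distances within $W$ are at most 2.

A triangle violating the triangle inequality must have a side $\{x,y\}$ of length 1, and its third node $z$ must lie outside $W$. Its other sides are then 2 and 4, say $c(y,z)=2$ and $c(x,z)=4$. Let $X,Y,Z$ be the cells of these nodes. We have $X,Y\in P$, $X\ne Y$ and $X\ne Z$. Since $c(y,z)=2$, we also have $Y\in\Gamma(Z)$. So $P$ links $X$ to $Z$. As $(x,P)$ was always live, the pair $\{x,z\}$ cannot have received the answer 4. Thus $c$ is a metric.

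Each $x\in W$ has distance 2 to at most $2s+\kappa=o(p)$ nodes of $W$. Therefore $\operatorname{cost}(W)\le1+o(1)$.

*The cost of $S$.* Suppose that at least $6\varepsilon p^2$ ordered pairs of $S$ lie in different cells and have distance at most 3. The query for each such pair incremented a counter. So for at least $3\varepsilon p^2$ ordered pairs $(x,z)$ we can fix a block $P(x,z)$ such that the query $\{x,z\}$ incremented $(x,P(x,z))$.

Call a block *large* if it contains at least $p/L^4$ nodes of $S$. By (i), two blocks share at most $6s\le18p/k$ nodes. There are fewer than $2L^4$ large blocks, since that many would cover at least $2p-36p/L>p$ nodes of $S$. Large blocks therefore account for at most $2L^4p\kappa=o(p^2)$ of our pairs. Call the remaining pairs *marked*. There are at least $2\varepsilon p^2$ of them.

Sample $x_1,\dots,x_L,z_1,\dots,z_L$ independently and uniformly from $S$. With probability at least $\varepsilon$, at least $\varepsilon L^2$ of the pairs $(x_i,z_j)$ are marked. Each of the following events has probability $o(1)$.

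- Two samples lie in one cell. The probability is $O(L^2s/p)$.
- The block of some marked pair $(x_i,z_j)$ contains a sample other than $x_i$ and $z_j$. The probability is $O(L^3/L^4)$.
- Marked pairs $(x_i,z_j)$ and $(x_i,z_{j'})$ with $j\ne j'$ have the same block. The probability is $O(L^3\kappa/p)$.

Take an outcome with at least $\varepsilon L^2$ marked pairs in which none of these events occurs. The sampled cells and the blocks $P(x_i,z_j)$ contradict (iii).

Pairs inside a cell form an $o(1)$ fraction of $S\times S$. Hence $\operatorname{cost}(S)^q\ge4^q(1-6\varepsilon-o(1))$, and the ratio exceeds $\alpha$ for small $\varepsilon$. □

## 6. Algorithms with few queries

**Theorem 6.1.** *Let $p\le n/2$. With unrestricted computation, a deterministic algorithm finds a placement of cost at most $(3+o(1))OPT$ using $\tilde O(n^2/p+n^{3/2}p^{1/2})$ queries. Another finds one of cost at most $(4+o(1))OPT$ using $\tilde O(n^2/p+np)$ queries.*

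Sections 6.1–6.3 prove the first statement, and Section 6.4 proves the second. Set
$$\eta=L^{-11},\qquad \Delta=L^{50}\big(n/p+\sqrt{np}\big),\qquad M=n\Delta .$$
If $\Delta\ge n$, we query all pairs. So assume $\Delta<n$, which implies $p>L^{50}$.

### 6.1. Basic technique

Suppose the optimal cost is 1. By (1), evenly spread queries inside an optimal placement return about 2 or less on average, and a star of such pairs certifies cost 4. To reach 3, we read the rows of some leaves $z$ of a star with center $y$ before choosing further leaves $x$. In the bound $c(x,z)\le c(x,y)+c(y,z)$, the first term can then be charged at its typical value 1. The difficulty is to do this without knowing where the optimum lies.

A metric is *consistent* if it agrees with all answers so far. Let $u$ be the shortest-path distance in the graph of queried pairs. Then $c\le u$, equality holds on queried pairs, and further queries can only decrease $u$. The algorithm ends by returning the placement that minimizes $\|u\|_{P\times P}$. So we need only show that a good placement for $u$ exists. A fractional one is enough.

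**Lemma 6.2.** *Suppose $u$ is finite and $\sigma$ is a distribution on $V$ with $\sigma(x)\le1/p$ for all $x$. Then some placement $P$ has $\|u\|_{P\times P}\le\|u\|_{\sigma\times\sigma}$.*

**Proof.** Unless $\sigma$ is uniform on a placement, two nodes $x,y$ have masses strictly between 0 and $1/p$. When mass $t$ moves from $x$ to $y$, the quantity $\mathbb E_{\sigma\times\sigma}u^q$ is quadratic in $t$ with leading coefficient $-2u(x,y)^q\le0$. So at one end of the feasible interval it is no larger. Move there and repeat. □

We first locate the optimum roughly.

**Lemma 6.3.** *With $O(n^2L/p)$ queries one can find a set $Z_0$ and read its rows, so that every placement $P$ has some $z\in Z_0$ with $\rho_P(z)\le K\operatorname{cost}(P)$. Here $K=O(L)$.*

**Proof.** Let $p_0=\lfloor p/12\rfloor$. Fix a graph on $V$ with $O(n^2L/p)$ edges that has an edge between any two disjoint sets of size $p_0$. A random graph with edge probability $3L/p_0$ has these properties with high probability. Query its edges. For each node, take its $p_0$ nearest nodes under $u$. Choose $Z_0$ of size $O(nL/p)$ meeting all these $n$ sets, and read its rows.

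Given $P$, let $P_0=\{x\in P:\rho_P(x)\le2\operatorname{cost}(P)\}$. Then $|P_0|\ge p/2$, and by (1) distances in $P_0$ are at most $4\operatorname{cost}(P)$. We claim that, in the graph induced on $P_0$, some node $v$ has at least $p_0$ nodes within $\log_2n$ edges.

Suppose not. Grow a ball around a node until the next layer fails to double its size. Delete the ball and that layer, and repeat in the remaining graph. The balls are pairwise nonadjacent and have fewer than $p_0$ nodes each. Together they have at least $p/4\ge3p_0$ nodes. They can therefore be grouped into two nonadjacent sets of size at least $p_0$, a contradiction.

So some $z\in Z_0$ has $c(z,v)=O(L)\operatorname{cost}(P)$. Finally, $\rho_P(z)\le c(z,v)+\rho_P(v)$. □

The number $\theta=\min\{\rho_P(z):z\in Z_0,\ |P|=p\}$ is now known, and $OPT/2\le\theta\le K\cdot OPT$. If $\theta=0$, we have a placement of cost zero. Otherwise we run the procedure of Section 6.2 for every pair $(r,\tau)$ of powers of $1+1/L$ with $\theta/(2K)\le r\le\tau\le3\theta$. There are polylogarithmically many pairs.

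One pair is the *correct guess*. Let $P^*$ be optimal, put $k=\lceil p/L\rceil$, and let $C^*$ consist of the $k$ nodes of $P^*$ with smallest $\rho_{P^*}$. Write $\langle\cdot\rangle$ for rounding up to a power of $1+1/L$, and put
$$r=\Big\langle\max_{y\in C^*}\rho_{P^*}(y)\Big\rangle,\qquad R^*(x)=\max\{r,\langle\rho_{P^*}(x)\rangle\},\qquad \tau=\big\langle\|R^*\|_{P^*}\big\rangle .$$
By (1) and Markov's inequality, $OPT/2\le r\le(1+o(1))OPT$. Taking the maximum with $r$ affects only $k=o(p)$ nodes. Hence $OPT\le\tau\le(1+o(1))OPT$, and this pair is among those tried.

### 6.2. The procedure

Fix a guess and rescale so that $\tau=1$. Then $r\le1$. A *hub* is a node within distance $K+1$ of $Z_0$. For the correct guess, all nodes of $C^*$ are hubs, by (1) and Lemma 6.3.

For a hub $y$ with nearest node $z\in Z_0$, let $u_0(y,x)=c(y,z)+c(z,x)$. Every consistent metric $c'$ satisfies
$$u(y,x)\le u_0(y,x)\le c'(y,x)+2(K+1).\tag{4}$$

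A *scenario* is a triple $(C,P,R)$ in which $P$ is a placement, $C\subseteq P$ is a set of $k$ hubs, and $R:P\to\{r(1+1/L)^i:i\ge0\}$ satisfies $R=r$ on $C$ and $\|R\|_P\le1$. There are $n^{O(p)}$ scenarios. A scenario is *viable* if some consistent metric $c'$, its *witness*, has $\|c'(x,\cdot)\|_P\le R(x)$ for all $x\in P$.

Let $\mathcal K$ be the convex hull of the uniform distributions on $C\times P$, over all viable scenarios. It shrinks as queries are made. For the correct guess it is never empty, since $(C^*,P^*,R^*)$ stays viable.

> **Procedure Explore.** Perform $4L/\eta^2$ rounds, stopping if $\mathcal K$ becomes empty. Each round is as follows.
>
> 1. Let $\pi\in\mathcal K$ have maximum entropy. Query all pairs with $\pi(y,x)\ge1/M$.
> 2. For each hub $y$, put $O_y=\{x:\pi(y,x)<1/M,\ u_0(y,x)\le L^2\}$ and $w_y=\sum_{x\in O_y}\pi(y,x)$. Call $y$ *active* if $w_y\ge\eta/n$. In that case, let $\pi_y$ be the distribution $\pi(y,\cdot)/w_y$ on $O_y$.
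> 3. For $j=1,\dots,L$, making the choices as in Lemma 6.4:
>    - choose $A_j(y)\subseteq O_y$ for each active $y$, and query $(y,x)$ for all $x\in A_j(y)$;
>    - choose $Z_j\subseteq V$, read its rows, and put $B_j(y)=A_j(y)\cap Z_j$.

The choices in Step 3 must preserve the averages of two kinds of function. The first is
$$F_{i,y}(x)=\mathbb E_{z\in B_i(y)}\,c(x,z)^q\qquad(x\in O_y).$$
It is known after iteration $i$ and is at most $4L^4$.

For the second, let $m=\lceil n^2/(\eta^2kp)\rceil$ and let $\mathbf s$ be any list of $m$ scenarios. Define $U_{\mathbf s}(y,x)$ as the minimum of $L^2$ and of the values $r+R(x)$ over the scenarios of $\mathbf s$ with $(y,x)\in C\times P$. For active $y$, put
$$D_{\mathbf s,j}(y)=\big|\mathbb E_{A_j(y)}U_{\mathbf s}(y,\cdot)^q-\mathbb E_{\pi_y}U_{\mathbf s}(y,\cdot)^q\big| .$$

**Lemma 6.4.** *Using only distances already read, the sets in Step 3 can be chosen so that $\sum_y|A_j(y)|\le2M$, $|Z_j|\le2\Delta$, and the following hold for every active $y$, every $i<j$, and every list $\mathbf s$ of $m$ scenarios:*

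*(a) $|B_j(y)|\ge p$;*

*(b) $\mathbb E_{B_j(y)}F_{i,y}\le\mathbb E_{\pi_y}F_{i,y}+O(\eta L^4)$;*

*(c) $\mathbb E_{B_j(y)}c(y,\cdot)^q\le\mathbb E_{A_j(y)}c(y,\cdot)^q+O(\eta L^4)$;*

*(d) $\sum_{v\text{ active}}w_vD_{\mathbf s,j}(v)=O(\eta L^4)$.*

**Proof.** We show that random choices succeed. The algorithm then finds suitable sets by exhaustive search.

We use Bernstein's inequality in the following form. Suppose the $\xi_i$ are independent Bernoulli variables with $\sum\mathbb E\xi_i\le\Lambda$, and $|g_i|\le1$. Then $\sum g_i\xi_i$ is within $\eta\Lambda$ of its mean, except with probability $2e^{-\eta^2\Lambda/3}$.

Put each $x\in O_y$ into $A_j(y)$ independently with probability $M\pi(y,x)$. Apply the inequality with $\Lambda=Mw_y\ge\eta\Delta$. With high probability, for all active $y$ and all $i<j$, we have $|A_j(y)|=(1\pm\eta)Mw_y$, and the average of $F_{i,y}$ on $A_j(y)$ is within $O(\eta L^4)$ of $\mathbb E_{\pi_y}F_{i,y}$.

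Next apply the inequality with $\Lambda=M$ to
$$\sum_y\pm\sum_{x\in A_j(y)}U_{\mathbf s}(y,x)^q/L^4,$$
for every list $\mathbf s$ and every choice of signs. The logarithm of the number of these sums is $O(n+pmL)=O(L^{24}n^2/p)$, whereas $\eta^2M\ge L^{28}n^2/p$. So with high probability all of them are within $\eta M$ of their means. Together with the estimates for $|A_j(y)|$, this gives (d).

Fix such sets and make their queries. Now put each node into $Z_j$ independently with probability $\Delta/n$. The expected size of $B_j(y)$ is at least $\eta\Delta^2/(2n)\ge L^{89}p/2$. Apply the inequality to $|Z_j|$, to $|B_j(y)|$, and to the sums over $B_j(y)$ of the known functions $F_{i,y}$ and $c(y,\cdot)^q$. This gives the size bound and (a)–(c). □

A round thus makes $O(LM)$ queries, and the whole algorithm makes $\tilde O(M)$, as required.

### 6.3. Performance guarantee

From now on the guess is the correct one.

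**Lemma 6.5.** *For some round, with distribution $\pi$, there is a list $\mathbf s$ of $m$ scenarios, all viable at the end of that round, whose average distribution $\pi'$ satisfies $\sum_{y,x}|\pi(y,x)-\pi'(y,x)|\le2\eta$.*

**Proof.** The maximum entropy lies in $[0,2L]$ and never increases. So in some round it falls by at most $\eta^2/2$. Let $\pi^+$ be the maximizer after that round. Entropy is 1-strongly concave in the $\ell_1$ norm, and $\pi$ maximizes it on a convex set containing $\pi^+$. Hence the $\ell_1$ distance between $\pi$ and $\pi^+$ is at most $\eta$.

Write $\pi^+$ as a mixture of viable scenarios and draw $m$ of them independently. The coordinate $(y,x)$ of their average has variance at most $\pi^+(y,x)/(mkp)$. By the Cauchy–Schwarz inequality, the expected $\ell_1$ error is at most $n/\sqrt{mkp}\le\eta$. □

We will choose between two fractional placements. The next inequality shows that if the first is too expensive, the second is not.

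**Lemma 6.6.** *Let $0<f\le1$, $g=1-f$, $0\le r\le1$ and $a,b,h\ge0$. Suppose that*
$$fa^q+gb^q\le r^q,\qquad fh^q+gr^q\le1,\tag{5}$$
*and that $a+r+h>3$. Then*
$$\Phi:=g^2(2b)^q+2fg(b+r+h)^q+f^2(a+r+h)^q\le3^q .$$

**Proof.** Jensen's inequality gives $fa+gb\le r$ and $fh+gr\le1$. Hence
$$f(a+r+h)+g(b+2r)\le2r+1 .$$
Since $a+r+h>3\ge2r+1$, it follows that $g>0$ and $b<1$.

By Minkowski's inequality, $\Phi^{1/q}\le X+Y$, where
$$X^q=(1-f^2)b^q+f^2a^q,\qquad Y^q=g^2b^q+(1-g^2)(r+h)^q .$$
First, $X^q=gb^q+f(gb^q+fa^q)\le1$.

Next put $t=r^q$. We have $g^2b^q\le\min\{g^2,gt\}$, $1-g^2=(1+g)f$ and $(r+h)^q\le2^{q-1}(t+h^q)$. With (5), these give
$$Y^q\le2^{q-1}\Big[\min\{g^2,gt\}+(1+g)\big(1+(1-2g)t\big)\Big].$$
The bracket is linear in $t$ on $[0,g]$ and on $[g,1]$. At $t=0,g,1$ its values are $1+g$, $1+2g-2g^3$ and $2-g^2$, all at most 2. Thus $Y\le2$. □

**Lemma 6.7.** *At the end of the round in Lemma 6.5, some placement $P$ has $\|u\|_{P\times P}\le3+o(1)$.*

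**Proof.** Fix the list $\mathbf s$ and a witness for each of its scenarios. Write $U=U_{\mathbf s}$.

*Choosing a hub.* For each hub $y$, let $\nu(y)=\sum_x\pi'(y,x)$ and
$$e_y=\sum_x|\pi(y,x)-\pi'(y,x)|+\begin{cases}w_yL^{-4}\sum_jD_{\mathbf s,j}(y)&\text{if $y$ is active,}\\ w_y&\text{otherwise.}\end{cases}$$
By Lemmas 6.4(d) and 6.5, $\sum_ye_y=O(L\eta)=O(L^{-10})$. Since $\sum_y\nu(y)=1$, we can fix a hub $y$ with $\nu(y)>0$ and $e_y=O(L^{-10})\nu(y)$.

Consider the following experiment. Choose uniformly a scenario $(C,P,R)$ of $\mathbf s$ with $y\in C$, and then choose $x\in P$ uniformly. The law of $x$ is $\sigma=\pi'(y,\cdot)/\nu(y)$, and its masses are at most $1/p$.

Let $\ell(x)$ be the least value of $c'(y,x)$ over the witnesses $c'$ of these scenarios. Since $R(y)=r$ in each of them, $\|\ell\|_\sigma\le r$. If $x\notin O_y$, then either $(y,x)$ was queried in Step 1 or $u_0(y,x)>L^2$. Using (4) in the latter case, we get
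$$u(y,x)\le(1+o(1))\,\ell(x)\qquad(x\notin O_y).\tag{6}$$

Put $f=\sigma(O_y)$. If $f\le L^{-5}$, then
$$\|u(y,\cdot)\|_\sigma\le(1+o(1))r+L^2f^{1/q}\le1+o(1).$$
The triangle inequality through $y$ and Lemma 6.2 then give a placement of cost at most $2+o(1)$ under $u$.

So assume $f>L^{-5}$. Then $w_y\ge f\nu(y)-e_y>e_y$, so $y$ is active, and $e_y/w_y=O(L^{-5})$. Let $\sigma_O$ be $\sigma$ conditioned on $O_y$. Two consequences follow.

- $D_{\mathbf s,j}(y)=o(1)$ for all $j$.
- The $\ell_1$ distance between $\pi_y$ and $\sigma_O$ is $O(L^{-5})$. So the two distributions give the same expectation, up to $o(1)$, to any function with values in $[0,4L^4]$.

Let $a$ and $b$ be the norms of $\ell(x)$ in the experiment, conditioned on $x\in O_y$ and on $x\notin O_y$ respectively. Take $b=0$ if $f=1$. Let $h$ be the norm of $R(x)$ conditioned on $x\in O_y$. Then (5) holds with $g=1-f$, because $\|\ell\|_\sigma\le r$, $R\ge r$ and $\|R\|_P\le1$.

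*Distances from the hub.* Let $x\in A_j(y)$. The pair $(y,x)$ was queried, so all witnesses agree with $c$ on it. Applying (1) to the witnesses, and using $c(y,x)\le L^2$, gives $c(y,x)\le U(y,x)$. In the experiment we always have $U(y,x)\le r+R(x)$, so $\|U(y,\cdot)\|_{\sigma_O}\le r+h$. With Lemma 6.4(c) and the two consequences above, we obtain
$$\|u(y,\cdot)\|_{B_j(y)}\le r+h+o(1).\tag{7}$$

*Distances between sampled nodes.* Let $i<j$. The row of each $z\in B_i(y)$ has been read. The triangle inequality in the witnesses therefore gives
$$u(x,z)=c(x,z)\le\ell(x)+u(y,z)\qquad\text{for all }x .$$
By Lemma 6.4(b), Minkowski's inequality and (7),
$$\|u\|_{B_j(y)\times B_i(y)}\le(\mathbb E_{\sigma_O}F_{i,y})^{1/q}+o(1)\le a+r+h+o(1).$$
For $i=j$, inequality (7) gives the bound $2(r+h)+o(1)$.

Let $\beta$ be the average of the uniform distributions on $B_1(y),\dots,B_L(y)$. It is supported on $O_y$, and by Lemma 6.4(a) its masses are at most $1/p$. The case $i=j$ has probability $1/L$, so
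$$\|u\|_{\beta\times\beta}\le(1+o(1))(a+r+h)+o(1).\tag{8}$$

*The placement.* If $a+r+h\le3$, apply Lemma 6.2 to $\beta$. Otherwise let $\sigma'$ equal $\sigma$ outside $O_y$ and $f\beta$ on $O_y$. This is a distribution with masses at most $1/p$. Bound pairs with both nodes in $O_y$ by (8). Bound all other pairs through $y$, using (6) and (7). This gives
$$\|u\|_{\sigma'\times\sigma'}\le(1+o(1))\Phi^{1/q}+o(1),$$
which is at most $3+o(1)$ by Lemma 6.6. Apply Lemma 6.2 to $\sigma'$. □

Since $\tau\le(1+o(1))OPT$, the first statement of Theorem 6.1 follows.

### 6.4. Guarantees above 4

Take $\Delta=L^{50}(n/p+p)$, omit the sets $Z_1,\dots,Z_L$, and put $B_j(y)=A_j(y)$. The number of queries is $\tilde O(n^2/p+np)$. Lemma 6.4(a) still holds, because $|A_j(y)|\ge\eta\Delta/2\ge p$. Part (c) is trivial, part (d) is unchanged, and part (b) is not needed.

The proof of Lemma 6.7 is unchanged up to and including (7). Define $\beta$ and $\sigma'$ as before. Let $h'$ be the norm of $R(x)$ conditioned on $x\notin O_y$, with $h'=0$ if $f=1$. Then $fh^q+gh'^q\le1$, and (1) applied to the witnesses gives $b\le r+h'$. By (6), (7) and Minkowski's inequality,
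$$\|u(y,\cdot)\|_{\sigma'}\le(1+o(1))\big(f(r+h)^q+g(r+h')^q\big)^{1/q}+o(1)\le2+o(1).$$
Hence $\|u\|_{\sigma'\times\sigma'}\le4+o(1)$, and Lemma 6.2 completes the proof of Theorem 6.1. □

Theorem 3.1 now follows from Lemma 5.1 and Theorems 5.3, 5.5 and 6.1.

## 7. Extension to bicriteria problems

The bicriteria problems of [10] have two metrics, one for the objective and one for a budget. An $(\alpha,\beta)$-approximation algorithm may lose a factor $\alpha$ in the objective and a factor $\beta$ in the budget. It may report infeasibility only if the instance is infeasible.

**Corollary 7.1.** *Let $\ln n\le p\le n/2$, and fix $\alpha,\beta\ge1$. A deterministic $(\alpha,\beta)$-approximation algorithm needs $\Omega(n^2)$ queries*

- *for TI-(Min-Sum, Dia) and TI-(Min-Sum, Sum), if $\alpha<3$;*
- *for TI-(Min-Dia, Sum) and TI-(Min-Sum, Sum), if $\beta<3$.*

**Proof.** Use the adversary of Theorem 5.3 for the sum criterion in question, and let the other metric equal 1 on all pairs. In the first case, choose a budget that every placement meets.

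In the second case, take as the budget the upper bound proved for the sum of the distances in $W$. This bound is fixed before any query. The final instance is feasible, so the algorithm must return a placement. That placement exceeds the budget by a factor greater than $\beta$. □

For these $p$, the $O(n^2)$-time algorithm of [10] for TI-(Min-Sum, Dia) therefore has optimal deterministic running time. Their $O(n^2\log n)$-time algorithm for TI-(Min-Dia, Sum) is optimal up to the logarithmic factor.

## 8. Concluding remarks

Table 1 collects the bounds.

**Table 1.** Deterministic query complexity under the triangle inequality, for fixed guarantees and $p\le n/2$.

| Guarantee for Min-Sum | Guarantee for Min-Var | Lower bound | Upper bound |
|---|---|---|---|
| below 3 | below 9 | $\Omega(n^2)$ if $p\ge\ln n$ | $O(n^2)$ |
| in $(3,4)$ | in $(9,16)$ | $\tilde\Omega(n^2/p+n^{3/2}p^{1/2})$ | $\tilde O(n^2/p+n^{3/2}p^{1/2})$ |
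| above 4 | above 16 | $\Omega(n^2/p)$ | $\tilde O(n^2/p+np)$ |

We have not determined the query complexity at exactly $\alpha=3$ or $\alpha=4$, or for $\alpha>4$ when $p$ is much larger than $\sqrt n$. The algorithms of Section 6 use exhaustive search. It remains open whether guarantee $3+\varepsilon$ can be achieved deterministically in subquadratic time, for instance when $p=\sqrt n$.
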